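\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}

\title{Stable Resource Sharing without a Trusted Aggregator:\\ An Exponential Separation under Local Differential Privacy}
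\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ parties that own equal shares of $m$ resources and value them through private linear programs. There are no side payments. The parties want an approximate core allocation, that is, a division of the resources that no group gains much by leaving. We ask how many parties are needed to find one under differential privacy, with no limit on computation. Fix a small constant accuracy and a privacy level $\epsilon\le1$. With a trusted aggregator, $O(m^2\log m/\epsilon)$ parties suffice, however large their programs are. Without one, we give a locally private protocol in which each party sends at most one bit. It works with $\tilde O(Lm^3/\epsilon^2)$ parties when the programs have $L$-bit descriptions, and a variant works with $2^{O(m)}/\epsilon^2$ parties for programs of any size. Our main theorem shows that the dependence on $L$ is unavoidable. For every large $L\le 2^{cm}$, where $c>0$ is an absolute constant, there is a catalog of at most $2^L$ programs on which every protocol with public messages leaks $\Omega(L)$ bits, provided that $K$ is at least a large multiple of $\log^2L$. In this range, $(\epsilon,\delta)$-local privacy with $\delta K$ below a small constant requires $\Omega(L/\epsilon^2)$ parties. The bound allows arbitrary interaction and small capacity violations. Removing the trusted aggregator therefore raises the worst-case number of parties from polynomial to exponential in $m$.
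\end{abstract}

\section{Introduction}

Carriers pool vessel space, airlines pool seats, and manufacturers pool plant time, because capacity that is idle for one firm may be valuable to another (Agarwal and Ergun, 2010; Topaloglu, 2012). Membership in such a pool is voluntary. A group of firms that could do better with the capacity it brought in has a reason to withdraw it. A sharing plan must therefore be stable as well as efficient, and the classical form of this requirement is that the plan lie in the core.

Computing a plan requires data that the firms would rather keep to themselves. Karaca et al.\ (2021) address this for the maximization of total utility. Each firm solves its own linear program at posted prices and publishes a noisy demand. The resulting method is locally differentially private, so nobody has to be trusted, and its error bound does not involve the number of private constraints. If the firms can compensate each other in money, then optimal dual prices also give a core outcome (Owen, 1975). If they cannot, maximizing total utility may leave some of them worse off than they would be alone. Prices still support a stable plan in that case, but they solve a fixed-point problem in place of a convex dual problem. This leads to the question of the paper: can firms reach a stable sharing plan privately when they have neither side payments nor a trusted aggregator?

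\subsection{Contributions}

The answer depends on the description length $L$ of a party's private program. The table gives the number of parties, for a small constant accuracy, a constant failure probability, and pure privacy with $\epsilon\le1$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $L$-bit programs & programs of any size\\
\hline
Trusted aggregator, sufficient & $O(m^2\log m/\epsilon)$ & $O(m^2\log m/\epsilon)$\\
Local privacy, sufficient & $O(Lm^3\log(Lm)/\epsilon^2)$ & $2^{O(m)}/\epsilon^2$\\
Local privacy, necessary & $\Omega(L/\epsilon^2)$ & $2^{\Omega(m)}/\epsilon^2$\\
\hline
\end{tabular}
\end{center}

The last row is the main result (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ldp}). It holds for a worst-case catalog of programs with $L\le2^{cm}$, once $K$ exceeds a large multiple of $\log^2L$ (of $m^2$ in the last column). It matches the middle row up to a polynomial in $m$ in the first column, and up to the constant in the exponent in the second. The protocol may use any messages and any number of rounds. It need not announce prices, it may overrun the capacities slightly, and it need only deter coalitions that contain a constant fraction of the parties.

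The theorem bounds information, so it also has a consequence outside privacy. Among $O(m^2)$ parties with equal shares, finding an approximate core allocation at constant accuracy takes $2^{\Omega(m)}$ bits of communication. The same holds for finding a competitive equilibrium, although $m$ prices suffice to support one.

On the positive side, Theorem~\ref{thm:upper} gives locally private protocols that, with high probability, respect all capacities and deter coalitions of every size. These protocols are not computationally efficient. As in Karaca et al.\ (2021), we assume that the parties follow the protocol.

\subsection{Review of Related Literature}

Most work on private allocation maximizes total utility with a trusted aggregator. Hsu et al.\ (2014) compute Walrasian prices for quasilinear bidders. Hsu et al.\ (2016), Huang and Zhu (2018), and Chen and Chua (2024) treat convex and packing programs by noisy dual methods. Karaca et al.\ (2021) remove the aggregator, and Yang et al.\ (2026) study online allocation under both joint and local privacy. For exchange without money, Kannan et al.\ (2015) show that exact individual rationality and approximate Pareto optimality are incompatible under joint privacy. We allow a small multiplicative slack, to which that result does not apply. Manurangsi and Suksompong (2023) study private fair division of indivisible items. We know of no earlier bounds for the core under local privacy.

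Exponential gaps between local and central privacy are known for learning parities (Kasiviswanathan et al., 2011), and Joseph et al.\ (2020) show that full interaction can be exponentially stronger than sequential interaction. Our lower bound covers full interaction.

Sonnenschein (1973), Mantel (1974), and Debreu (1974) show that income effects can make aggregate demand almost arbitrary. Hirsch et al.\ (1989) prove exponential query bounds for fixed points by hiding a long path. Papadimitriou and Yannakakis (2010) rule out price-adjustment mechanisms that converge in polynomially many periods. Their mechanisms observe only excess demands, whereas our parties may report any function of their data. Rubinstein (2016) uses error-correcting codes to make the hidden path robust to constant average error. Communication bounds for fixed points and Nash equilibria are due to Roughgarden and Weinstein (2016), Babichenko and Rubinstein (2017), and G\"o\"os and Rubinstein (2018).

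Our proofs draw on this work. The coded path follows Hirsch et al.\ (1989) and Rubinstein (2016), and the arc-switching step is a critical block sensitivity argument of the kind used by G\"o\"os and Rubinstein (2018). The utilities have the form introduced by Afriat (1967). The passage from the core to prices follows Debreu and Scarf (1963) and Anderson (1978). The information inequality is in the style of Braverman et al.\ (2016) and Duchi and Rogers (2019), and our protocol adapts private multiplicative weights (Hardt and Rothblum, 2010). The main new ingredient is an embedding of fixed-point problems into equal-share economies that tolerates a constant error, independent of the dimension, and in which each party holds only one noisy bit about each vertex of the path.

\section{Methodology}

There are $K$ parties and $m$ shared resources. We choose units so that every capacity equals $K$, and each party owns the bundle $\one\in\R^m$. Party $k$ has the dataset $\CD_k=\{A_k,B_k,b_k,u_k\}$ and values a bundle $s\in\R^m_+$ at
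\begin{equation}\label{eq:value}
V_k(s)=\max\{u_k\tr x_k:\ A_kx_k\le s,\ B_kx_k\le b_k\}.
\end{equation}

\begin{assumption}\label{as}
For every $k$, we have $b_k\ge0$, and $V_k(s)<\infty$ for all $s\ge0$.
\end{assumption}

This assumption is in force throughout. It makes $V_k$ nonnegative, nondecreasing, continuous and concave. In particular, $V_k(\theta s)\ge\theta V_k(s)$ for $\theta\in[0,1]$.

\begin{definition}[Stability]
A nonempty coalition $\CC$ \emph{$\alpha$-blocks} the allocation $(s_k)$ if there are bundles $s_k'\ge0$ with $\sum_{k\in\CC}s_k'\le|\CC|\one$ and $V_k(s_k')>(1+\alpha)V_k(s_k)$ for all $k\in\CC$. The allocation is \emph{$\alpha$-stable} if $\sum_ks_k\le K\one$ and no coalition $\alpha$-blocks it. It is \emph{weakly $\alpha$-stable} if $\sum_ks_k\le(1+\alpha)K\one$ and no coalition with at least $\alpha K$ members $\alpha$-blocks it.
\end{definition}

Stability includes approximate individual rationality and approximate weak Pareto optimality. A competitive equilibrium from equal shares is $0$-stable. Our protocols achieve stability, and our lower bound applies even to weak stability. Below, $C$ and the $O(\cdot)$ notation denote absolute constants, and $\e_j$ is a unit vector. All proofs are in Appendix~\ref{app}.

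\subsection{Stable Allocation with Posted Prices}

Fix $\alpha\in(0,1)$ and put
\[
\kappa=\alpha/10,\qquad W=m/\kappa,\qquad \varrho=\kappa^2/m,\qquad
\CP=\{p\in\R^m:\ \one\tr p=1,\ p\ge(\kappa/m)\one\}.
\]
The demand of a linear program can jump as prices move, so we smooth it. For $p\in\CP$ and $\omega\in[0,1]$, let $q(p,\omega)_j=\varrho\lceil p_j/\varrho+\omega\rceil$, and let $\CQ$ be the set of all such vectors. For a dataset $\CD$ and $q\in\CQ$, fix a bundle $d_{\CD}(q)$ of maximum value in $\{s\ge0:q\tr s\le1-2\kappa\}$. The \emph{smoothed demand} is
\[
\bar d_{\CD}(p)=\int_0^1d_{\CD}(q(p,\omega))\,d\omega .
\]
We write $d_k$ and $\bar d_k$ when $\CD=\CD_k$.

\begin{lemma}\label{lem:prices}
\begin{enumerate}
\item[(a)] We have $|\CQ|\le(3/\kappa^2)^m$, $\|d_{\CD}(q)\|_1\le W$, and $\|\bar d_{\CD}(p)-\bar d_{\CD}(p')\|_\infty\le(W/\varrho)\|p-p'\|_1$.
\item[(b)] If $\sum_k\bar d_k(p)\le K\one$, then the allocation $(\bar d_k(p))$ is $\alpha$-stable.
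\item[(c)] For every probability distribution $\phi$ on countably many datasets, some $p\in\CP$ satisfies $\E_{\CD\sim\phi}\,\bar d_{\CD}(p)\le(1-\kappa)\one$.
\end{enumerate}
\end{lemma}

It is thus enough to find prices at which the smoothed demands fit. A trusted aggregator can search over all prices at once, and the size of the programs plays no role.

\begin{proposition}\label{prop:trusted}
Let $\epsilon>0$, $\beta\in(0,1)$ and $K\ge Cm\alpha^{-2}\epsilon^{-1}\big(m\log(2m/\alpha)+\log(1/\beta)\big)$. An aggregator that sees all datasets can publish $p\in\CP$, with $\epsilon$-differential privacy for the replacement of any one dataset, so that $(\bar d_k(p))$ is $\alpha$-stable with probability at least $1-\beta$.
\end{proposition}

\subsection{Locally Differentially Private Stable Allocation}

\subsubsection*{Background on Local Differential Privacy}

In a \emph{protocol}, the parties post finitely many messages on a public board. The board determines who speaks next. A message may depend on the board, on public coins, and on the sender's dataset and private coins. The \emph{transcript} $\Pi$ consists of the public coins and the messages. At the end, party $k$ chooses its bundle $s_k$ from $\Pi$, its dataset and its coins. It does not publish this bundle.

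\begin{definition}[Local Differential Privacy]
A protocol is $(\epsilon,\delta)$-LDP if $\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta$ for every event $E$, whenever $\Pi$ and $\Pi'$ come from profiles that differ in one party's dataset.
\end{definition}

\begin{definition}[Leakage]
When the datasets are drawn independently from given priors, the \emph{leakage} of a protocol is the sum of mutual informations $\sum_kI(\CD_k;\Pi)$, in nats.
\end{definition}

\subsubsection*{LDP Stable Allocation: Algorithmic Details}

The basic step is a one-bit \emph{survey} of a batch of parties, each holding a vector $y_k$ with $\|y_k\|_1\le W$. Let $\tau=\tanh(\epsilon/2)$. A fresh public uniform vector $\chi_k\in\{\pm1\}^m$ is drawn for each party in the batch. The party posts a sign $\iota_k$ with mean $\tau\chi_k\tr y_k/W$. The estimate is the batch average of $(W/\tau)\iota_k\chi_k$.

Fix a public prefix-free binary code for a countable family of datasets. It could be a standard encoding of rational linear programs, or the $L$-bit index in a catalog of $2^L$ datasets. The algorithm keeps a public model $\phi$ of the population and posts prices at which demand fits in this model. If the prices fail a survey, the model is corrected.

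\medskip
\noindent\textbf{Algorithm 1} (Locally Private Stable Allocation). Let $J=\lceil12WL/\kappa^2\rceil+1$ and $B=\lceil CW^2\kappa^{-2}\epsilon^{-2}\log(2mJ/\beta)\rceil$.
\begin{enumerate}
\item Publicly draw $J$ disjoint uniformly random batches of $B$ parties. Set $\phi_1(\CD)\propto2^{-\mathrm{length}(\CD)}$.
\item For $i=1,\dots,J$:
\begin{enumerate}
\item Choose $p_i$ by applying Lemma~\ref{lem:prices}(c) to $\phi_i$.
\item Survey batch $i$ on the vectors $\bar d_k(p_i)$, obtaining the estimate $\hat D$.
\item If $\hat D\le(1-\kappa/4)\one$, stop. Every party takes $\bar d_k(p_i)$.
\item Otherwise choose $j$ with $\hat D_j>1-\kappa/4$, and set $\phi_{i+1}(\CD)\propto\phi_i(\CD)\exp\big(\kappa\,\bar d_{\CD}(p_i)_j/(4W)\big)$.
\end{enumerate}
\item If no round stops, every party keeps $\one$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$, $\epsilon\in(0,1]$ and $L\ge1$. In each case below there is an $(\epsilon,0)$-LDP protocol, with at most one bit sent by each party, whose allocation is $\alpha$-stable with probability at least $1-\beta$.
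\begin{enumerate}
\item[(i)] The parties' datasets have average code length at most $L$, and $K\ge CLm^3\alpha^{-7}\epsilon^{-2}\log\big(2Lm/(\alpha\beta)\big)$. The protocol is Algorithm 1.
\item[(ii)] The datasets are arbitrary, and $K\ge(2/\alpha)^{Cm}\epsilon^{-2}\log(2/\beta)$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds for LDP Stable Allocation}

Algorithm 1 spends its parties on learning a model of the population. The main theorem shows that no protocol can avoid a comparable expense.

\begin{theorem}\label{thm:lower}
There are absolute constants $\alpha_0,c_0,C_0>0$ with the following property. For $C_0\le L\le2^{c_0m}$ there is a catalog of at most $2^L$ datasets, each with $A_k\ge0$, $O(\log L)$ variables and $L^{O(1)}$ private constraints. Let $K\ge C_0\log^2L$, and suppose that a protocol returns a weakly $\alpha_0$-stable allocation with probability at least $2/3$ on every profile from the catalog. Then its leakage is at least $c_0L$ under some independent priors on the catalog.
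\end{theorem}

\begin{corollary}\label{cor:ldp}
A protocol as in Theorem~\ref{thm:lower} sends $\Omega(L)$ bits in the worst case. If it is $(\epsilon,\delta)$-LDP, then
\[
K\big(\min\{\epsilon,\epsilon^2\}+\delta L\big)=\Omega(L).
\]
\end{corollary}

Taking $L=2^{c_0m}$ gives the exponential bounds. The corollary is silent when $\delta K$ is large. In that range, the definition of privacy lets about $\delta K$ parties publish their datasets outright.

The proof has three steps. We hide the end of a path in a fixed-point problem. We then build linear programs whose stable allocations reveal that end. Finally, we show that revealing it leaks much information.

\subsubsection*{A Hidden Path}

Let $N=\lfloor L/4\rfloor$. The vertex set $\CV$ has three layers of $N$ vertices, with a fixed \emph{origin} $o$ in the first layer. A \emph{routing} is a permutation $\sigma$ of $\CV$ that maps each layer onto the next, and the third onto the first. Its \emph{terminal} is $t=\sigma^{-1}(o)$, and its \emph{arcs} are the pairs $(v,\sigma(v))$ with $v\ne t$. The arcs form a path from $o$ to $t$ and some cycles of length at least three. Define the matrix $S$ by $S\e_v=\e_{\sigma(v)}$ for $v\neq t$ and $S\e_t=0$.

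Let $\CW$ be the set of vectors in $[0,1/2]^{\CV}$ with at most two nonzero entries. Write $y_{(i)}$ for the $i$th largest entry of $y$, and put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Define $\tp:\R^{\CV}\to\CW$ by
\[
\tp(y)_v=\min\big\{1/2,\ (y_v-\max\{y_{(3)},0\})_+\big\}.
\]
This map fixes $\CW$ pointwise, and $\|\tp(y)-\tp(y')\|_1\le8\|y-y'\|_\infty$.

Given $w,w^+,w^-\in\CW$, let $\nu=(w_{(2)}-\max_v\min\{w_v,w_v^+\})_+$. Let a hat denote the operation $w\mapsto(w-\nu\one)_+$. Put $r=\|\hat w\|_1$, and let $\theta$ be $8r-2$ clipped to $[-1,1]$. Define $T(w,w^+,w^-)=\tp(y)$, where
\begin{equation}\label{eq:T}
y=2\big[(1-|\theta|)\hat w+\theta_+\hat w^++\theta_-(\hat w^-+\hat w_o\e_o)\big]+(1/8-r)_+\e_o .
\end{equation}
The map $T$ does not depend on $\sigma$, and it is Lipschitz in $\ell_1$ with an absolute constant. With $w^+=Sw$ and $w^-=S\tr w$, it moves a large mass forward along the arcs and a small mass backward.

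Choose codewords $\gamma_v\in\{\pm1\}^d$ with $|\gamma_u\tr\gamma_v|\le\kappa_0d$ for $u\neq v$, where $\kappa_0\le1/3$ is a constant fixed below. Random codewords achieve this with $d=O(\log N)$, by Hoeffding's inequality. For $w\in\CW$ and $y\in[-1,1]^d$, let
\[
\enc(w)=\sum_vw_v\gamma_v,\qquad \dec(y)=\tp\big((\gamma_v\tr y/d)_{v\in\CV}\big).
\]
Put $n=3d$ and $Z=[-1,1]^n$, with $\langle z,z'\rangle=z\tr z'/n$ and $\|z\|^2=\langle z,z\rangle$. Split $z\in Z$ into three blocks $(z^0,z^+,z^-)$, and define $F:Z\to Z$ by
\[
F(z)=\Big(\enc T(\dec z^0,\dec z^+,\dec z^-),\ \ \enc(S\dec z^0),\ \ \enc(S\tr\dec z^0)\Big).
\]

\begin{lemma}\label{lem:path}
There are absolute constants $\kappa_0,\eta_0>0$ such that $\|F(z)-z\|\le\eta_0$ implies $\frac1d\|z^0-\frac5{16}\gamma_t\|_1\le\frac1{100}$.
\end{lemma}

\subsubsection*{The Private Programs}

We use resources $0,1,\dots,n$ and ignore any others. Each $z\in Z$ defines prices through
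\[
\cost_z(s)=3s_0+\frac1n\sum_{j=1}^n(2+z_j)s_j,\qquad\text{so that } 4\le\cost_z(\one)\le6.
\]
For each $j\in\{1,\dots,n\}$, a fixed group of $\lfloor K/2n\rfloor$ parties are \emph{buyers of $j$}. The remaining parties are \emph{sellers}. A buyer $k$ of $j$ has a function $F_k$ whose mean is the coordinate $F_j$:
\begin{itemize}
\item If $j$ is in block $0$, then $F_k=F_j$. This function does not depend on $\sigma$.
\item If $j$ is coordinate $i$ of block $+$, the party holds independent signs $\xi_{k,v}\in\{\pm1\}$, $v\in\CV$, with means $\frac12\sum_u(S\e_v)_u\gamma_{u,i}$. We set $F_k(z)=2\sum_v\dec(z^0)_v\,\xi_{k,v}$.
\item Block $-$ is treated in the same way, with $S\tr$ in place of $S$.
\end{itemize}
Different parties have independent signs, and every sign has mean $0$ or $\pm1/2$. We have $|F_k|\le2$ and $|F_k(z)-F_k(z')|\le\Lambda\|z-z'\|$, for an absolute constant $\Lambda$ that does not depend on $\kappa_0$.

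Let $\lambda\le1/12$ be a small constant, $\zeta=\lambda^{3/2}$, and $g(a)=2a-a^2/2$. Set
\[
\begin{array}{lll}
a_k=-n\e_j, & h_k(z)=\tfrac12+\lambda(F_k(z)-z_j) & \text{for a buyer of }j,\\[2pt]
a_k=\one, & h_k(z)=\tfrac12 & \text{for a seller},
\end{array}
\]
and define
\[
\ell_k(z)=\langle a_k,z\rangle,\qquad U_k(z)=75+g(\ell_k(z))+\tfrac\zeta2\|z\|^2,\qquad \mu_k(z)=\frac{g'(\ell_k(z))}{h_k(z)} .
\]
Then $|\ell_k|\le1$, $\frac14\le h_k\le\frac34$, $1\le\mu_k\le12$ and $72.5\le U_k\le77$. Take $1/\alpha_0$ to be an integer and let $Z_0=Z\cap(\alpha_0\mathbb Z)^n$. The value function of party $k$ is
\begin{equation}\label{eq:hard}
V_k(s)=\min_{z\in Z_0}\big\{U_k(z)+\mu_k(z)\cost_z(s-\one)\big\}.
\end{equation}
This has the form \eqref{eq:value}. The party chooses a consumption $s'$ with $0\le s'\le s$ and maximizes a scalar that is at most each expression in \eqref{eq:hard} evaluated at $s'$. The right-hand sides $U_k(z)-\mu_k(z)\cost_z(\one)$ are positive, so Assumption~\ref{as} holds.

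Call the buyers in block $0$ \emph{witnesses}, and let $i(k)$ be the coordinate bought by witness $k$. Witnesses hold no random data. For a vertex $v$, let $E_v$ be the event
\[
\avg_{k\text{ a witness}}\Big|V_k(s_k)-75-g\big(-\tfrac5{16}\gamma_{v,i(k)}\big)\Big|\le\tfrac1{10}.
\]
Two codewords differ in at least a third of their coordinates, and $g(\frac5{16})-g(-\frac5{16})=\frac54$. Hence the events $E_v$ are pairwise disjoint.

\begin{lemma}\label{lem:reveal}
There are absolute constants $\lambda,\alpha_0,C$ such that the following holds for $K\ge C\log^2N$ and every routing. With probability at least $23/24$ over the signs, every weakly $\alpha_0$-stable allocation satisfies $E_t$.
\end{lemma}

\subsubsection*{The Information Bound}

Each routing $\sigma$ gives independent priors for the datasets. Let $\mathcal L_\sigma$ be the leakage under these priors.

\begin{lemma}\label{lem:info}
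If, under every routing, the allocation of a protocol satisfies $E_t$ with probability at least $5/8$, then $\mathcal L_\sigma\ge(N-1)/64$ for some $\sigma$.
\end{lemma}

\section{Conclusion}

We have studied whether parties that pool their capacities can reach a stable plan privately and without side payments. With a trusted aggregator, the number of parties needed is polynomial in the number of resources. Under local privacy, it is governed in the worst case by the description length of the private programs, until it becomes exponential in the number of resources. The size of the private programs is therefore a real obstacle to stable sharing, although it does not enter the known error bounds for total utility.

Several questions remain. Our bounds for $L$-bit programs differ by a polynomial in $m$, and we have not optimized the dependence on $\alpha$. The hard catalog is described succinctly. Measured by the explicit number of private constraints, the lower bound is a fixed power and is not known to be linear. It would also be useful to identify practical classes of programs that admit efficient protocols, and to treat parties that report strategically.

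\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
For $q=q(p,\omega)$ we have $p\le q\le p+2\varrho\one\le(1+2\kappa)p$. It follows that $p\tr d_{\CD}(q)\le1-2\kappa$, and so $\|d_{\CD}(q)\|_1\le W$.

(a) The vector $q/\varrho$ has nonnegative integer entries with sum at most $m/\kappa^2+2m$. Hence $|\CQ|\le(e(\kappa^{-2}+3))^m\le(3/\kappa^2)^m$. The set of $\omega$ with $q(p,\omega)\ne q(p',\omega)$ has measure at most $\|p-p'\|_1/\varrho$, which gives the Lipschitz bound.

(b) If $s\ge0$ and $p\tr s\le1$, then $\frac{1-2\kappa}{1+2\kappa}s$ is affordable at every $q(p,\omega)$. By concavity,
\[
V_k(\bar d_k(p))\ge\tfrac{1-2\kappa}{1+2\kappa}V_k(s)\ge V_k(s)/(1+\alpha).
\]
Every member of a blocking coalition would therefore need $p\tr s_k'>1$. This contradicts $\sum_{\CC}s_k'\le|\CC|\one$.

(c) The map $D(p)=\E_\phi\bar d_{\CD}(p)$ is continuous. Apply Brouwer's theorem to the Euclidean projection of $p+D(p)$ onto $\CP$. This gives $p$ with $(p'-p)\tr D(p)\le0$ for all $p'\in\CP$. Taking $p'=(\kappa/m)\one+(1-\kappa)\e_j$ yields $(1-\kappa)D_j(p)\le1-2\kappa\le(1-\kappa)^2$.
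\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trusted}]
Take an $\ell_1$-net $\mathcal N$ of $\CP$ with radius $\kappa\varrho/(2W)=\kappa^4/(2m^2)$ and size at most $(5m^2/\kappa^4)^m$. The loss $\max_j\sum_k\bar d_k(p)_j$ changes by at most $W$ when one dataset is replaced. By Lemma~\ref{lem:prices}(a) and (c), its minimum over $\mathcal N$ is at most $(1-\kappa/2)K$.

Sample $p\in\mathcal N$ with probability proportional to $\exp(-\epsilon\cdot\text{loss}/2W)$. This is the exponential mechanism of McSherry and Talwar (2007). It is $\epsilon$-differentially private, and with probability at least $1-\beta$ its loss exceeds the minimum by at most $(2W/\epsilon)\log(|\mathcal N|/\beta)\le\kappa K/2$. Now apply Lemma~\ref{lem:prices}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each party posts at most one sign, and each value of this sign has probability in $[\frac{1-\tau}2,\frac{1+\tau}2]$. Since $\frac{1+\tau}{1-\tau}=e^\epsilon$, the protocols are $(\epsilon,0)$-LDP.

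\emph{Accuracy of the surveys.} Fix a batch, $q\in\CQ$ and $j$. Let $M$ be the average of $d_k(q)_j\in[0,W]$ over all parties. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). It shows that the batch average is within $\frac\kappa{32}(1+M)$ of $M$, except with probability $2\exp(-\kappa^2B/(CW))$. We have $\log|\CQ|\le W$. So with probability at least $1-\beta/2$, this holds for all batches, all $q$ and all $j$. By integration over $\omega$, it then holds for the smoothed demands at every $p$, including adaptively chosen prices.

Given the batches and the past, a survey estimate is an average of $B$ independent vectors with entries $\pm W/\tau$. Its mean is the batch average of the $y_k$. By Hoeffding's inequality, with probability at least $1-\beta/2$ all surveys are within $\kappa/32$ of their means in every coordinate. Write $D(p)=\frac1K\sum_k\bar d_k(p)$. Outside an event of probability $\beta$, every estimate $\hat D$ of $D=D(p)$ thus satisfies
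\begin{equation}\label{eq:survey}
|\hat D_j-D_j|\le\tfrac\kappa{16}(1+D_j)\quad\text{for all }j.
\end{equation}
Consequently, $\hat D_j\le1-\kappa/4$ implies $D_j\le1$, while $\hat D_j>1-\kappa/4$ implies $D_j>1-\kappa/2$.

(i) If Algorithm 1 stops in step 2(c), its allocation is $\alpha$-stable by Lemma~\ref{lem:prices}(b). Let $\phi^*$ be the empirical distribution of the datasets. Kraft's inequality gives $\phi_1(\CD)\ge2^{-\mathrm{length}(\CD)}$, so $\KL(\phi^*\|\phi_1)\le L\ln2$. In a round that does not stop, put $y(\CD)=\bar d_{\CD}(p_i)_j/W\in[0,1]$ and $\eta=\kappa/4$. Then
\begin{align*}
\KL(\phi^*\|\phi_i)-\KL(\phi^*\|\phi_{i+1})&=\eta\,\E_{\phi^*}y-\ln\E_{\phi_i}e^{\eta y}\ \ge\ \eta\,\E_{\phi^*}y-\eta(1+\eta)\,\E_{\phi_i}y\\
&\ge\frac\eta W\Big(1-\frac\kappa2-\Big(1+\frac\kappa4\Big)(1-\kappa)\Big)\ \ge\ \frac{\kappa^2}{16W}.
\end{align*}
There are at most $12WL/\kappa^2<J$ such rounds. The algorithm uses $JB$ parties, which is the stated bound.

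(ii) Take $J=|\CQ|$, with $B$ defined as before, and survey one batch on $d_k(q)$ for each $q\in\CQ$. Integrating the estimates over $\omega$ gives a function $\hat D(p)$ that satisfies \eqref{eq:survey} at every $p$. The price of Lemma~\ref{lem:prices}(c) for $\phi^*$ has $\hat D\le(1-\kappa/4)\one$. Post any price with this property, and apply Lemma~\ref{lem:prices}(b). The number of parties used is $|\CQ|B\le(2/\alpha)^{Cm}\epsilon^{-2}\log(2/\beta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

Write $T_\sigma(w)=T(w,Sw,S\tr w)$. We first show that every fixed point of $T_\sigma$ equals $w^*=\frac5{16}\e_t$.

If the support of $w$ is an arc or has at most one vertex, then $\nu=0$. Otherwise $\nu=w_{(2)}$, and $\hat w$ has at most one nonzero entry. In all cases $\hat w\le w$, the support of $\hat w$ lies in an arc, $\hat w^+=S\hat w$, and $\hat w^-=S\tr\hat w$. Now suppose that $w=T_\sigma(w)$, and let $y$ be as in \eqref{eq:T}.

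\emph{Case $\theta=1$.} Here $w\ne0$ and $y=2S\hat w$. Every vertex in the support of $w$ then has a predecessor in that support. This is impossible, because the support has at most two vertices and every cycle has at least three.

\emph{Case $\theta=-1$.} Every vertex other than $o$ in the support has a successor in the support, and no arc enters $o$. For the same reason as before, there is no such vertex. Hence $w=r\e_o$ with $r\le1/8$, and $T_\sigma(w)=(r+1/8)\e_o\neq w$.

\emph{Case $|\theta|<1$.} Now $1/8<r<3/8$, and the last term of \eqref{eq:T} vanishes. Write $\hat w=a\e_u+b\e_v$, where $(u,v)$ is an arc and $a,b\ge0$. For $\theta\ge0$, the entries of $y$ at $u$, $v$ and $\sigma(v)$ are
\[
2(1-\theta)a,\qquad2(1-\theta)b+2\theta a,\qquad2\theta b,
\]
and the last entry is absent if $v=t$. The middle entry is at least the first when $\theta\ge1/2$, and at least the last when $\theta\le1/2$. So $\tp(y)$ is supported in an arc. For $\theta<0$ the same argument applies with the arcs reversed, unless $u=o$, in which case $y$ itself is supported in $\{o,v\}$. We conclude that $w=\hat w$. Its entries are below $3/8$, so the cap $1/2$ in $\tp$ is not active. Three possibilities remain.
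\begin{itemize}
\item If $\theta=0$, then $y=2w$ and $w=2w$. This is impossible since $r>0$.
\item Suppose $\theta\neq0$ and $w=r\e_v$. Then $\tp(y)$ is positive at a neighbor of $v$, unless $\theta<0$ and $v=o$, or $\theta>0$ and $v=t$. In the first exception, $y=2w$ again. In the second, $2(1-\theta)r=r$, which gives $\theta=1/2$ and $r=5/16$.
\item Suppose $\theta\neq0$ and $a,b>0$. For $\theta>0$, let $\upsilon\in\{0,2\theta b\}$ be the value of $y_{(3)}$. The fixed-point equations are $a=2(1-\theta)a-\upsilon$ and $b=2(1-\theta)b+2\theta a-\upsilon$. They imply $2\theta a^2=\upsilon(a-b)$, that is, $a^2=0$ or $a^2+b^2=ab$. Both are false. The case $\theta<0$ with $u\neq o$ is symmetric. If $\theta<0$ and $u=o$, then $y_{(3)}=0$ and $y_o=2(a+|\theta|b)>a$, which is again a contradiction.
\end{itemize}

Next we make this conclusion uniform in $N$ and $\sigma$. For $w$ supported in $\{u,v\}$, the quantities $\|T_\sigma(w)-w\|_1$ and $\|w-w^*\|_1$ are continuous functions of $(w_u,w_v)\in[0,1/2]^2$. These functions depend only on the pattern of arcs and coincidences among $u$, $v$, their neighbors, $o$ and $t$. There are finitely many patterns. By compactness, there is an absolute constant $\eta_1>0$ such that
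\begin{equation}\label{eq:compact}
\|T_\sigma(w)-w\|_1\le\eta_1\quad\Longrightarrow\quad\|w-w^*\|_1\le1/200 .
\end{equation}

Finally, $\|\dec y-\dec y'\|_1\le\frac8d\|y-y'\|_1$, and $\|\dec\enc w-w\|_1\le8\kappa_0$ for $w\in\CW$. Suppose that $\|F(z)-z\|\le\eta_0$, and put $w=\dec z^0$ and $\eta=\eta_0+\kappa_0$. Blocks $+$ and $-$ show that $\dec z^+$ and $\dec z^-$ are within $O(\eta)$ of $Sw$ and $S\tr w$ in $\ell_1$. Block $0$ then gives $\frac1d\|z^0-\enc T_\sigma(w)\|_1=O(\eta)$. Decoding, we obtain $\|w-T_\sigma(w)\|_1=O(\eta)$. For small $\eta$, \eqref{eq:compact} applies, and
\[
\tfrac1d\|z^0-\enc w^*\|_1\le\tfrac1{200}+O(\eta)\le\tfrac1{100}.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:reveal}}

Write $\alpha=\alpha_0$. The implied constants below do not depend on $\lambda$ or $\alpha$, which we fix at the end. Since $n=O(\log N)$, a large constant in $K\ge C\log^2N$ ensures $n+1\le\alpha K$.

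\emph{Step 1: each party can attain $U_k(z)$ at prices $z$.} We drop the index $k$ in this step. Define the net trade
\[
f(z)=-h(z)a-\zeta z/\mu(z)\in\R^n .
\]
Define the bundle $s(z)$ by $s(z)_j=1+f(z)_j$ for $j\ge1$ and $s(z)_0=1-\frac13\langle2\cdot\one+z,f(z)\rangle$. This bundle is nonnegative because $h\le3/4$ and $\zeta\le1/4$. For $z'\in Z$ and $\Delta=z'-z$, it satisfies
\[
\cost_{z'}(s(z)-\one)=\langle\Delta,f(z)\rangle .
\]
In particular, $\cost_z(s(z))=\cost_z(\one)$. We claim that, for small $\lambda$,
\begin{equation}\label{eq:attain}
V(s(z))\ge U(z)\quad\text{for all }z\in Z .
\end{equation}
Put $A=\ell(z')-\ell(z)$. Since $g$ is quadratic, $g(\ell(z'))-g(\ell(z))=g'(\ell(z'))A+A^2/2$. Using $g'(\ell(z'))=\mu(z')h(z')$, we obtain
\begin{multline*}
U(z')+\mu(z')\langle\Delta,f(z)\rangle-U(z)\\
=\tfrac12A^2+\tfrac\zeta2\|\Delta\|^2+\mu(z')\big(h(z')-h(z)\big)A+\zeta\,\frac{\mu(z)-\mu(z')}{\mu(z)}\langle z,\Delta\rangle .
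\end{multline*}
The definitions give
\begin{equation}\label{eq:lip}
|h(z')-h(z)|\le\lambda(\Lambda\|\Delta\|+|A|),\qquad|\mu(z')-\mu(z)|\le8|A|+48\lambda\Lambda\|\Delta\| .
\end{equation}
The expression above is therefore at least
\[
(\tfrac12-12\lambda)A^2+\zeta(\tfrac12-48\lambda\Lambda)\|\Delta\|^2-(12\lambda\Lambda+8\zeta)|A|\,\|\Delta\| .
\]
For small $\lambda$, the first two terms sum to at least $\frac12\lambda^{3/4}|A|\,\|\Delta\|$, while the coefficient of the third is $O(\lambda)$. The expression is thus nonnegative for every $z'$, which proves \eqref{eq:attain}.

\emph{Step 2: a coalition can implement any plan that it can afford at all prices.} Suppose that $s_k'\ge0$ for $k\in\CC$, and that $Y=\sum_{\CC}(s_k'-\one)$ satisfies $\cost_z(Y)\le0$ for all $z\in Z$. Maximizing over $z$ gives
\[
Y_0+\frac1n\sum_{j\ge1}(Y_j)_+\le\frac1{3n}\sum_{j\ge1}(Y_j)_- .
\]
Two exchanges never lower any $\cost_z$, and so never lower any $V_k$. The first gives up one unit of a resource $j\ge1$ for $1/n$ units of resource $0$. The second gives up one unit of resource $0$ for a total of $3n$ units of other resources.

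Apply the first exchange to the members' holdings to remove each excess $(Y_j)_+$. The excess of resource $0$ is now the left side of the display. If it is positive, remove it by the second exchange. The display shows that enough unused capacity is available. The new bundles sum to at most $|\CC|\one$, and no member is worse off.

\emph{Step 3: a weakly stable allocation has supporting prices.} Let $(s_k)$ be weakly $\alpha$-stable. Put $v_k=V_k(s_k)$ and $v_k^+=(1+\alpha)v_k+\alpha$. Define the compact sets
\[
\mathcal T_k=\{0\}\cup\{s-\one:\ s\ge0,\ \cost_0(s)\le12,\ V_k(s)\ge v_k^+\}\subset\R^{n+1}.
\]
Every element of the convex hull of $\mathcal T_k$ has $\cost_z\ge-6$ for all $z$. We claim that some $z\in Z$ satisfies
\begin{equation}\label{eq:game}
\sum_k\min_{Y_k\in\mathcal T_k}\cost_z(Y_k)>-6\alpha K-6(n+1).
\end{equation}
Suppose not. The function $\cost_z(Y)$ is affine in each argument. By the minimax theorem, some $Y\in\sum_k\operatorname{conv}\mathcal T_k$ has $\cost_z(Y)\le-6\alpha K-6(n+1)$ for all $z$. The Shapley--Folkman lemma (Starr, 1969) lets us write $Y=\sum_kY_k$ with $Y_k\in\operatorname{conv}\mathcal T_k$ for all $k$, and with $Y_k\in\mathcal T_k$ for all but $n+1$ indices. Discard those indices and the indices with $Y_k=0$. The remaining set $\CC$ has $\cost_z(\sum_{\CC}Y_k)\le-6\alpha K$ for all $z$. Hence $|\CC|\ge\alpha K$, and $\CC$ blocks by Step 2. This contradiction proves \eqref{eq:game}.

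Fix such a $z$. If $v_k^+<U_k(z)$, consider the bundle $(v_k^+/U_k(z))\,s_k(z)$. Its value is at least $v_k^+$, by \eqref{eq:attain} and concavity. Its $\cost_0$ is at most $12$, because $\cost_0\le2\cost_z$ on nonnegative bundles. Its $\cost_z$ is below $\cost_z(\one)$ by at least $\frac4{77}(U_k(z)-v_k^+)$. So \eqref{eq:game} gives $\avg_k(U_k(z)-v_k^+)_+=O(\alpha)$. When $v_k<U_k(z)$, we also have $v_k^+-v_k\le78\alpha$. Rounding $z$ to $Z_0$ changes each $U_k(z)$ by $O(\alpha)$. We have thus found $z\in Z_0$ with
\begin{equation}\label{eq:deficit}
\avg_k\,(U_k(z)-v_k)_+=O(\alpha).
\end{equation}
On the other hand, \eqref{eq:hard} and $\sum_ks_k\le(1+\alpha)K\one$ give
\begin{equation}\label{eq:feas}
\avg_k\frac{v_k-U_k(z')}{\mu_k(z')}\le6\alpha\quad\text{for all }z'\in Z_0 .
\end{equation}
Taking $z'=z$ and using $1\le\mu_k\le12$, we obtain
\begin{equation}\label{eq:close}
\avg_k|v_k-U_k(z)|=O(\alpha).
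\end{equation}

\emph{Step 4: these prices are an approximate fixed point.} By \eqref{eq:deficit} and \eqref{eq:feas},
\[
\avg_k\frac{U_k(z)-U_k(z')}{\mu_k(z')}\le O(\alpha)
\]
for $z'\in Z_0$. Rounding extends this to all $z'\in Z$. With $\Delta=z'-z$, Taylor's formula gives
\[
U_k(z)-U_k(z')=\mu_k(z)\langle f_k(z),\Delta\rangle+O(\|\Delta\|_\infty^2).
\]
Also $|\langle f_k(z),\Delta\rangle|\le\|\Delta\|_\infty$, and $\mu_k(z)/\mu_k(z')=1+O(\|\Delta\|_\infty)$ by \eqref{eq:lip}. Hence the average trade $\bar f=\avg_kf_k(z)$ satisfies
\begin{equation}\label{eq:vi}
\langle\bar f,\Delta\rangle\le O(\alpha+\|\Delta\|_\infty^2)\quad\text{whenever }z+\Delta\in Z .
\end{equation}

Apply Hoeffding's inequality and a union bound over the at most $3Nn$ pairs $(j,v)$. For $K\ge C\log^2N$, with probability at least $23/24$, every average of $2\xi_{k,v}$ over the buyers of one resource is within $\alpha$ of its mean. On this event, the average of $F_k$ over the buyers of $j$ is within $\alpha$ of $F_j$, uniformly on $Z$. Buyers and sellers each form a fraction $\frac12+O(\alpha)$ of the parties. Their baseline trades therefore cancel, and
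\[
\bar f_j=\tfrac\lambda2\big(F_j(z)-z_j\big)+O(\zeta+\alpha).
\]
Substituting $\Delta=\sqrt\alpha\,(F(z)-z)$ in \eqref{eq:vi} yields
\[
\|F(z)-z\|^2=O\big(\sqrt\lambda+\sqrt\alpha/\lambda\big).
\]
Choose $\lambda$ small, and then $\alpha$ small, so that this is at most $\eta_0^2$. Lemma~\ref{lem:path} then applies.

The witnesses form a constant fraction of the parties and are spread equally over the coordinates of block $0$. Each has $U_k(z)=75+g(-z^0_{i(k)})+O(\zeta)$, and $|g'|\le3$ on $[-1,1]$. By \eqref{eq:close}, the average in the definition of $E_t$ is at most $\frac3{100}+O(\zeta+\alpha)\le\frac1{10}$. \hfill$\square$

\subsection{Leakage Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Given the earlier board, a message depends only on its sender's data and coins. By induction on the messages, the parties' data and private coins remain independent across parties conditionally on $\Pi$. We may therefore append the witnesses' bundles to $\Pi$ without changing the leakage, since the witnesses' data are constant. Each $E_v$ is then an event about $\Pi$. Note also that $I(\xi_k;\Pi)=I(\CD_k;\Pi)$, where $\xi_k=(\xi_{k,v})_v$, because the protocol sees $\xi_k$ only through $\CD_k$.

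Let $P_\sigma$ be the law of $\Pi$ under $\sigma$. For a vertex $a\ne t$ in the third layer, let $P_{\sigma,a}$ be the law of $\Pi$ when the arc $(a,\sigma(a))$ is deleted from $S$. This deletion affects at most one sign of each party. That sign is $\xi_{k,a}$ in block $+$ and $\xi_{k,\sigma(a)}$ in block $-$, and its mean changes from $\pm1/2$ to $0$. Its likelihood ratio takes the values $2/3$ and $2$.

Let $R_k\in[2/3,2]$ be the conditional expectation of this ratio given $\Pi$, under $\sigma$. Put $R_k=1$ for parties without signs. Then $\E R_k=1$, and conditional independence gives $dP_{\sigma,a}/dP_\sigma=\prod_kR_k$. Since $-\ln R\le1-R+(R-1)^2$ for $R\ge1/2$,
\[
\KL(P_\sigma\|P_{\sigma,a})=\sum_k\E[-\ln R_k]\le\sum_k\E(R_k-1)^2 .
\]
The quantity $|R_k-1|$ is $4/3$ times the total variation distance between the posterior and the prior of the affected sign. By Pinsker's inequality, $\E(R_k-1)^2$ is at most the mutual information between that sign and $\Pi$. Different choices of $a$ affect different signs, and independence gives $\sum_vI(\xi_{k,v};\Pi)\le I(\xi_k;\Pi)$. Therefore
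\begin{equation}\label{eq:sum}
\sum_a\KL(P_\sigma\|P_{\sigma,a})\le\mathcal L_\sigma .
\end{equation}

Given $(\sigma,a)$, define $\sigma'$ by $\sigma'(a)=o$ and $\sigma'(t)=\sigma(a)$, with all other values unchanged. The terminal of $\sigma'$ is $a$, and the map $(\sigma,a)\mapsto(\sigma',t)$ is an involution. Deleting the arc out of $a$ under $\sigma$ leaves the same arcs as deleting the arc out of $t$ under $\sigma'$. Hence $P_{\sigma,a}=P_{\sigma',t}$.

The events $E_t$ and $E_a$ are disjoint, and $P_\sigma(E_t)\ge5/8$ and $P_{\sigma'}(E_a)\ge5/8$. So $P_\sigma$ and $P_{\sigma'}$ are at total variation distance at least $1/4$, and one of them is at distance at least $1/8$ from $P_{\sigma,a}$. Pinsker's inequality gives
\[
\KL(P_\sigma\|P_{\sigma,a})+\KL(P_{\sigma'}\|P_{\sigma',t})\ge1/32 .
\]
Sum over all pairs $(\sigma,a)$ and use \eqref{eq:sum}. The average of $\mathcal L_\sigma$ over all routings is at least $(N-1)/64$.
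\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The catalog consists of the programs \eqref{eq:hard} for all roles and all sign vectors. It has at most $(n+1)2^{3N}\le2^L$ members when $L$ is large. Each program has $n+2=O(\log L)$ variables and $2^{O(n)}=L^{O(1)}$ private constraints. A small $c_0$ ensures $n+1\le m$. By Lemma~\ref{lem:reveal}, under every routing the allocation satisfies $E_t$ with probability at least $\frac23-\frac1{24}=\frac58$. Lemma~\ref{lem:info} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
For independent datasets, the leakage is at most $I(\CD_1,\dots,\CD_K;\Pi)$. This is at most $\ln2$ times the worst-case number of bits sent, which gives the first claim.

For the second, fix $\sigma$ and a party with signs $\xi$. Let $P$ be the law of $\Pi$, let $P_\xi$ be its law given $\xi$, and put $R=dP_\xi/dP$. Every sign vector has probability at least $4^{-3N}$, so $R\le4^{3N}$. The privacy inequalities survive averaging over datasets. They give
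\[
\E_P(R-e^\epsilon)_+\le\delta,\qquad\E_P(1-e^\epsilon R)_+\le\delta .
\]
Let $\psi(R)=R\ln R-R+1$, and let $\bar R$ be $R$ clipped to $[e^{-\epsilon},e^\epsilon]$. The function $\psi$ is convex and nonnegative, with $\psi(0)=1$ and $\psi'=\ln$. Hence
\[
\psi(R)\le\psi(\bar R)+3N\ln4\cdot(R-e^\epsilon)_++(1-e^\epsilon R)_+ .
\]
If $\epsilon\le1$, then $\psi(\bar R)\le(\bar R-1)^2\le3\epsilon^2$. If $\epsilon>1$, then $\psi(\bar R)\le\epsilon R+1$. Thus
\[
\KL(P_\xi\|P)=\E_P\psi(R)\le3\min\{\epsilon,\epsilon^2\}+6N\delta .
\]
Average over $\xi$, sum over the parties, and compare with Lemma~\ref{lem:info}.
\end{proof}

\section*{References}
{\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Afriat, S. N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review}, 8.

Agarwal, R. and Ergun, \"O. (2010). Network design and allocation mechanisms for carrier alliances in liner shipping. \emph{Operations Research}, 58.

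Anderson, R. M. (1978). An elementary core equivalence theorem. \emph{Econometrica}, 46.

Babichenko, Y. and Rubinstein, A. (2017). Communication complexity of approximate Nash equilibria. In \emph{STOC}.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}.

Chen, D. and Chua, G. A. (2024). Noisy dual mirror descent: A near optimal algorithm for jointly-DP convex resource allocation. In \emph{NeurIPS}.

Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics}, 1.

Debreu, G. and Scarf, H. (1963). A limit theorem on the core of an economy. \emph{International Economic Review}, 4.

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. In \emph{COLT}.

G\"o\"os, M. and Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. In \emph{FOCS}.

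Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.

Hsu, J., Huang, Z., Roth, A., Roughgarden, T., and Wu, Z. S. (2014). Private matchings and allocations. In \emph{STOC}. arXiv:1311.2828.

Hsu, J., Huang, Z., Roth, A., and Wu, Z. S. (2016). Jointly private convex programming. In \emph{SODA}. arXiv:1411.0998.

Huang, Z. and Zhu, X. (2018). Near optimal jointly private packing algorithms via dual multiplicative weight update. In \emph{SODA}. arXiv:1905.00812.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. In \emph{SODA}. arXiv:1907.00813.

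Kannan, S., Morgenstern, J., Rogers, R., and Roth, A. (2015). Private Pareto optimal exchange. In \emph{EC}. arXiv:1407.2641.

Karaca, U., Ayd{\i}n, N., Y{\i}ld{\i}r{\i}m, S., and Birbil, \c{S}. \.{I}. (2021). Differentially private linear optimization for multi-party resource sharing. arXiv:2110.10498.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? \emph{SIAM Journal on Computing}, 40.

Mantel, R. R. (1974). On the characterization of aggregate excess demand. \emph{Journal of Economic Theory}, 7.

Manurangsi, P. and Suksompong, W. (2023). Differentially private fair division. In \emph{AAAI}. arXiv:2211.12738.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{FOCS}.

Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming}, 9.

Papadimitriou, C. H. and Yannakakis, M. (2010). An impossibility theorem for price-adjustment mechanisms. \emph{Proceedings of the National Academy of Sciences}, 107.

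Roughgarden, T. and Weinstein, O. (2016). On the communication complexity of approximate fixed points. In \emph{FOCS}.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}.

Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{Journal of Economic Theory}, 6.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37.

Topaloglu, H. (2012). A duality based approach for network revenue management in airline alliances. \emph{Journal of Revenue and Pricing Management}, 11.

Yang, J., Zhou, X., Mushsharat, M., and Ren, S. (2026). Online allocation with differential privacy. arXiv:2611.17554.
\par}

\end{document}
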